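# Learning Curves of Kernel Affine Projection Filters Without the Independence Assumption

Claude

*Autonomous unpublished manuscript*

***Abstract*—The affine projection algorithm, in its linear and kernel forms, is intended for correlated time series and large step sizes. Its analyses, however, rely on independence assumptions or on vanishing steps. In this paper, we determine its learning curve without either device, in the limit of long filter memory. The result holds for any fixed dictionary, any projection order, any step size in (0,2), non-Gaussian stationary inputs and colored noise. We prove that the frequencies decouple: at each of them, the filter behaves as a normalized LMS filter driven by white noise, with an explicit complex step size. This gives closed forms for the steady-state errors and for the rates of the slow modes. With unit step, raising the projection order by one performs one step of the Schur algorithm on the input spectrum. Finally, we show that the classical learning curve is wrong at leading order even for white input, that uncentered Gaussian kernels prevent fast decay, and that affine projection can be slower than normalized LMS by an arbitrary factor.**

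***Index Terms*—Adaptive filters, affine projection, convergence analysis, kernel methods, random Toeplitz matrices.**

## I. Introduction

ADAPTIVE filters are chosen and tuned by comparing their learning curves. Richard, Bermudez and Honeine [1] combined a kernel dictionary with the affine projection update of Ozeki and Umeda [2]. They obtained the kernel affine projection (KAP) algorithm and, at order one, the kernel normalized LMS (KNLMS) algorithm. On the basis of experiments, they placed KAP between KNLMS and kernel recursive least squares in speed. How much speed a higher order buys, and at what price in noise, has no exact answer even for linear filters. The obstacle is that successive regressors share almost all their samples, and successive updates share almost all their regressors.

Since the work of Widrow *et al.* [3], the usual remedy has been to treat the regressor as independent of the current weights. This is justified for vanishing steps [4], [5]. Exact moment recursions avoid the assumption but are tractable only for very short filters [6]. Analyses of affine projection use independence assumptions or simplified input models [7]–[10], as does the analysis of kernel LMS in [11]. Exact high-dimensional learning curves are known for independent data [12]. The closest precursors of our work are the transfer function approximation of Clarkson and White [13] and the wave theory of Butterweck [14]. Both argue heuristically that a long LMS filter contains a feedback loop formed by the one-sided input autocorrelation. This loop reappears in our formulas at order one. The decorrelating effect of higher orders was described by Rupp [15].

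In this paper, we compute the limit of the KAP learning curve as the filter memory grows, with no independence assumption on the regressors. Linear NLMS and affine projection are particular cases. The limit is an average over frequencies of one universal function, which depends on the step size, the order and the regularization only through an explicit complex number. To our knowledge, this is the first rigorous limit of this kind for delay-line data at fixed normalized step size.

The paper is organized as follows. Section II writes the algorithm as one triangular system. Section III develops the tools that handle its dependent entries. Section IV proves the main theorem and derives the convergence rates. Section V treats three examples.

## II. Principles of Affine Projection With Kernels

We write $^*$ for the conjugate transpose, $\|\cdot\|$ for the Euclidean or operator norm, $z=e^{-\mathrm i\omega}$, and $\langle f\rangle=\frac1{2\pi}\int_{-\pi}^{\pi}f(\omega)\,d\omega$.

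### A. Model and Assumptions

Let $u_n$ be the input and $\kappa(\cdot,c_1),\dots,\kappa(\cdot,c_m)$ a fixed dictionary, for instance one selected on a separate record by the coherence rule of [1]. Let $h_n\in\mathbb R^m$ have entries $\kappa(u_n,c_j)$. Let $x_n\in\mathbb R^{mM}$ stack $h_n,\dots,h_{n-M+1}$, divided by $\sqrt M$. We consider the model with memory $M$

$$\sum_{i=0}^{M-1}\sum_{j=1}^m\alpha_{i,j}\,\kappa(u_{n-i},c_j)=\sqrt M\,x_n^*\alpha. \tag{1}$$

The model of [1] has $M=1$. The case $m=1$, $h_n=u_n$ is the linear transversal filter.

Let $X_n$ have rows $x_n^*,\dots,x_{n-p+1}^*$, let $H_n=\sqrt M X_n$, and let $\boldsymbol d_n$ stack the desired outputs $d_n,\dots,d_{n-p+1}$. The KAP recursion of order $p$ is

$$\hat\alpha_n=\hat\alpha_{n-1}+\eta H_n^*(M\epsilon_MI+H_nH_n^*)^{-1}(\boldsymbol d_n-H_n\hat\alpha_{n-1}). \tag{2}$$

We make the following assumptions.

- **A1.** The sequence $(h_n)_{n\in\mathbb Z}$ is strictly stationary and has all moments. Its cumulants of each order $\ge2$ are absolutely summable over the lags [16].
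- **A2.** We have $d_n=\sqrt M x_n^*\alpha^{\rm o}+\zeta_n$. The noise is centered and stationary, with a continuous spectral density $S_\zeta$.
- **A3.** The weight error $v_n=\alpha^{\rm o}-\hat\alpha_n$ satisfies $E\,v_0v_0^*=V_0I/(mM)$. The input, the noise and $v_0$ are independent.
- **A4.** The parameters $m$, $p$ and $\eta\in(0,2)$ are fixed. Moreover $\epsilon_M\to\epsilon\ge0$, and $\epsilon_M\ge M^{-c}$ for some $c$.

Assumption A1 holds for bounded kernels with geometrically strongly mixing inputs, and for linear filters with Gaussian inputs of summable autocorrelation. A fixed positive regularization in (2) corresponds to $\epsilon=0$. We set

$$\bar h=E\,h_n,\qquad r_k=E\,h_n^*h_{n-k},\qquad C_k=\operatorname{Cov}(h_n,h_{n-k}),\qquad S(\omega)=\sum_kC_kz^k .$$

We assume that $s(\omega)=\operatorname{tr}S(\omega)$ is positive. The eigenvalues of $S(\omega)/s(\omega)$ form a probability vector $\lambda(\omega)$. We study $N=\lfloor tM\rfloor$ iterations, with $t$ fixed and $M\to\infty$.

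### B. The Recursion as a Triangular System

Let $\mathcal X$ stack $X_1,\dots,X_N$, and let $\boldsymbol\zeta$ stack the matching noise samples divided by $\sqrt M$. Let $\mathcal D$ and $\mathcal L$ be the block diagonal and strictly block lower parts of $\mathcal X\mathcal X^*$, with blocks of size $p$. Define

$$\mathcal A=\eta^{-1}(\epsilon_MI+\mathcal D)+\mathcal L,\qquad \Phi=I-\mathcal X^*\mathcal A^{-1}\mathcal X .$$

The next statement is the classical link between block projections and successive overrelaxation [17].

*Proposition 1:* We have

$$v_N=\Phi v_0-\mathcal X^*\mathcal A^{-1}\boldsymbol\zeta. \tag{3}$$

The stacked errors $(\boldsymbol d_n-H_n\hat\alpha_{n-1})/\sqrt M$ equal

$$\eta^{-1}(\epsilon_MI+\mathcal D)\mathcal A^{-1}(\mathcal Xv_0+\boldsymbol\zeta). \tag{4}$$

Moreover $\|\Phi\|\le1$ and $\|\mathcal A^{-1}\|\le\eta/\epsilon_M$. Both $\|\mathcal X^*\mathcal A^{-1}\|^2$ and $\|\mathcal A^{-1}\mathcal X\|^2$ are at most $2\|\mathcal A^{-1}\|$.

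*Proof:* Recursion (2) reads $v_n=v_{n-1}-X_n^*\beta_n$, where $\eta^{-1}(\epsilon_MI+X_nX_n^*)\beta_n$ is the normalized error at time $n$. Substituting $v_{n-1}=v_0-\sum_{k<n}X_k^*\beta_k$ gives $\mathcal A\beta=\mathcal Xv_0+\boldsymbol\zeta$, hence (3) and (4). Each noise-free update is a contraction, so $\Phi$ is one too. The other bounds follow from

$$\mathcal A+\mathcal A^*=\tfrac2\eta\epsilon_MI+\left(\tfrac2\eta-1\right)\mathcal D+\mathcal X\mathcal X^* \tag{5}$$

and from the fact that $B+B^*\succeq cI$ implies $\|B^{-1}\|\le2/c$. ∎

## III. A Method for Dependent Regressors

### A. A Brief Review of Trace Norms

For random matrices with $O(M)$ rows and columns, put

$$\tau(B)=M^{-1}E\operatorname{tr}B,\qquad \|B\|_q=\tau\big((B^*B)^{q/2}\big)^{1/q}.$$

These norms satisfy Hölder's inequality. We call a sequence of matrices *tame* if $\|B\|_q$ is bounded in $M$ for each finite $q$. We call it *negligible* if, in addition, $\|B\|_2\to0$. By interpolation, every $\|B\|_q$ then tends to zero. We write $B\approx B'$ if $B-B'$ is negligible.

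By Hölder's inequality, products of tame sequences are tame, and they are negligible if one factor is. A tame sequence is also negligible if it has bounded rank, or if it vanishes with probability tending to one.

For a continuous function $\varphi$ with Fourier series $\sum\varphi_kz^k$, let $T(\varphi)=[\varphi_{n-n'}]$ be its $N\times N$ Toeplitz matrix, and put $Z=T(z)$. We have $\|T(\varphi)\|\le\max|\varphi|$. Approximation by trigonometric polynomials gives $T(\varphi)T(\psi)\approx T(\varphi\psi)$.

### B. The Reference Filter

Fix a probability vector $\lambda\in\mathbb R^m$ and a complex number $\gamma$ with $|1-\gamma|<1$. Put

$$\Gamma=1-|1-\gamma|^2,\qquad \chi=\Gamma/|\gamma|^2=2\operatorname{Re}(1/\gamma)-1. \tag{6}$$

Let $\xi_n\in\mathbb C^m$ be i.i.d., with independent entries uniform on the circles of radii $\sqrt{\lambda_1},\dots,\sqrt{\lambda_m}$. We call these entries *channels*. Form $\tilde x_n$ from $\xi_n$ as $x_n$ was formed from $h_n$, so that $\|\tilde x_n\|=1$. The reference filter is NLMS with this white delay-line input and step $\gamma$. Its transition matrix and learning curve are

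$$\tilde\Phi_n=(I-\gamma\tilde x_n\tilde x_n^*)\cdots(I-\gamma\tilde x_1\tilde x_1^*),\qquad F_n=\tau(\tilde\Phi_n\tilde\Phi_n^*)/m .$$

Let $\tilde X$ have rows $\tilde x_1^*,\dots,\tilde x_N^*$. Write $\tilde K=\tilde X\tilde X^*=I+\tilde L+\tilde L^*$ with $\tilde L$ strictly lower triangular, and put $\tilde G=(\gamma^{-1}I+\tilde L)^{-1}$. As in Proposition 1, $\tilde\Phi_N=I-\tilde X^*\tilde G\tilde X$. The sum of $\tilde G^{-1}$ and its adjoint is $\chi I+\tilde K$. Therefore

$$\tilde G+\tilde G^*=\chi\tilde G\tilde G^*+\tilde G\tilde K\tilde G^*=\chi\tilde G^*\tilde G+\tilde G^*\tilde K\tilde G, \tag{7}$$

$$\|\tilde G\|\le2/\chi,\qquad\|\tilde X^*\tilde G^*\|^2\le4/\chi. \tag{8}$$

We expand $\tilde\Phi_N\tilde\Phi_N^*$ and $\tilde\Phi_N^*\tilde\Phi_N$ using (7), and note that the diagonal of $\tilde G$ is $\gamma$. This gives

$$\begin{aligned}m(1-F_N)&=\chi\,\tau(\tilde K\tilde G\tilde G^*)=\chi\,\tau(\tilde G\tilde K\tilde G^*),\\ \chi\,\tau(\tilde G\tilde G^*)&=2(N/M)\operatorname{Re}\gamma-\tau(\tilde G\tilde K\tilde G^*).\end{aligned} \tag{9}$$

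### C. Separation of Frequencies

Let $X$ have the centered rows $(x_n-Ex_n)^*$, $1\le n\le N$. Put $K=XX^*$, so that $EK=T(s)$. Let $L$ be the strictly lower triangular part of $K-EK$.

Consider a noncommutative polynomial $W$ in $L$, $L^*$ and Toeplitz matrices with continuous symbols. Its *frozen version* $W^\omega$ is obtained by replacing each $T(\varphi)$ with $\varphi(\omega)I$ and $L$ with $s(\omega)\tilde L$, where $\lambda=\lambda(\omega)$. The counting argument below adapts that of Bryc, Dembo and Jiang [18].

*Proposition 2:* Both $L$ and $\tilde L$ are tame, with $\limsup_M\|\cdot\|_{2k}\le Ck$ for all $k\ge1$. The constant depends only on $t$ and $\max s$, and only on $t$ for $\tilde L$. For every $W$, the following limits exist and

$$\lim_M\tau(W)=\Big\langle\lim_M\tau(W^\omega)\Big\rangle. \tag{10}$$

*Proof:* First let $W=T(z^{k_1})L_1\cdots T(z^{k_\ell})L_\ell$ with $L_j\in\{L,L^*\}$, and put $k=\sum k_j$. In this proof $h_n$ denotes the centered sequence.

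Expand the trace. The entry $(n_j,n_j')$ of $L_j$ is a sum over a tap $0\le i_j<M$. Set $y_j=n_j-i_j$ and $y_j'=n_j'-i_j$. Since $n_{j+1}=n_j'-k_{j+1}$, all indices are determined by $(n_1,y,y')$, and

$$\tau(W)=M^{-\ell-1}\sum_{n_1,y,y'}E\prod_{j=1}^{\ell}\big(h_{y_j}^*h_{y_j'}-E\,h_{y_j}^*h_{y_j'}\big).$$

The sum is restricted by the ranges of the times and taps, by the sign of $y_j-y_j'$ that $L_j$ prescribes, and by the closure condition $\sum_j(y_j-y_j')=-k$.

Expand the expectation in cumulants. Because of the two centerings, only those partitions of the $2\ell$ factors occur that have no singleton and no block $\{y_j,y_j'\}$. By A1, a partition with $b$ blocks contributes $O(M^{b-\ell})$, so only pairings matter. Suppose that a pairing joins two unprimed or two primed factors. Once the lags within pairs and the positions of the other pairs are fixed, closure determines the position of that pair. Such a pairing contributes $O(1/M)$.

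The remaining pairings join $y_j$ to $y'_{\sigma(j)}$, where $\sigma$ is a permutation without fixed points. Fix the lags $g_j=y_j-y'_{\sigma(j)}$. Closure becomes $\sum g_j=-k$. Each remaining constraint bounds a nonzero linear form in $(n_1,y)$. Indeed, the range constraints contain $n_1$, and the sign constraints contain $y_j-y_{\sigma^{-1}(j)}$.

The number of admissible $(n_1,y)$, divided by $M^{\ell+1}$, thus tends to a limit that depends neither on the $g_j$ nor on the $k_j$. It is the volume $\operatorname{vol}(\sigma)$ of the set of $(n_1,y)\in\mathbb R^{\ell+1}$ that obey the sign constraints and

$$0\le n_j\le t,\qquad0\le n_j-y_j\le1,\qquad\text{where }\ y'_{\sigma(j)}=y_j,\ \ n_{j+1}=n_j-y_j+y'_j. \tag{11}$$

Summing over channels gives a factor $\operatorname{tr}(C_{g_j}C_{g_{\sigma(j)}}\cdots)$ for each cycle of $\sigma$. Summing over lags by dominated convergence yields

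$$\lim_M\tau(W)=\Big\langle z^k\sum_\sigma\operatorname{vol}(\sigma)\prod_{\text{cycles }o\text{ of }\sigma}\operatorname{tr}\big(S(\omega)^{|o|}\big)\Big\rangle. \tag{12}$$

The same computation applies to $\sqrt{s(\omega)}\,\xi_n$, whose spectral matrix is constant and has the eigenvalues of $S(\omega)$. It shows that the integrand in (12) is $\lim\tau(W^\omega)$.

Since $\operatorname{vol}(\sigma)\le t(1+t)^\ell$, the modulus of (12) is at most $\ell!\,t(1+t)^\ell(\max s)^\ell$. This proves the norm bounds. Words without $L$ or $L^*$ satisfy (10) trivially. The general case follows by linearity and uniform approximation of the symbols. ∎

### D. From Polynomials to Inverses

We have no uniform bound on the operator norm of $L$, so we cannot rely on a Neumann series. The next result takes its place.

*Proposition 3:* For all $c,\delta>0$ and $q\ge2$, there is a noncommutative polynomial $\Pi$ such that

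$$\limsup_M\|B^{-1}-\Pi(B,B^*)\|_q\le\delta$$

for every sequence $B$ of size at most $cM$ with the following properties: $B$ and $B^{-1}$ are tame, $\|B^{-1}\|\le c$ with probability tending to one, and $\limsup_M\|B\|_{2k}\le ck$ for all $k$.

*Proof:* Let $Y=\begin{bmatrix}0&B\\B^*&0\end{bmatrix}$, and let $\nu_M$ be its expected eigenvalue counting measure divided by $M$. Every limit point $\nu$ has mass at most $2c$ and satisfies $\int x^{2k}d\nu\le2(ck)^{2k}$. Hence $\int e^{qb|x|}d\nu\le C$ for some $b,C>0$ that depend only on $c$ and $q$.

The functions $x^ke^{-b|x|}$ span a dense subspace of $C_0(\mathbb R)$. Indeed, suppose that a finite signed measure $\mu$ annihilates them. The Fourier transform of $e^{-b|x|}\mu$ is then analytic in a strip and vanishes to all orders at zero, so $\mu=0$.

Let $\phi$ be bounded, continuous and equal to $1/x$ for $|x|\ge1/c$. Choose a polynomial $P$ with $|\phi-P|\le\delta C^{-1/q}e^{b|x|}$. The function $|\phi-P|^q$ has polynomial growth, and each moment of $\nu_M$ is bounded. Its integral therefore passes to the limit points, which gives $\limsup\|\phi(Y)-P(Y)\|_q\le\delta$.

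Finally, $Y^{-1}\approx\phi(Y)$. The matrix $B^{-1}$ is a corner of $Y^{-1}$, and the same corner of $P(Y)$ is a polynomial in $B$ and $B^*$. ∎

Apply this to $\gamma^{-1}I+\tilde L$. By (9) and Proposition 2, the limit

$$F(t;\gamma,\lambda)=\lim_{M\to\infty}F_{\lfloor tM\rfloor}$$

exists. It is nonincreasing in $t$. It is continuous in $\gamma$ by (8), (9) and the resolvent identity. This is the universal function announced in Section I.

## IV. The Learning Curve of the KAP Algorithm

### A. The Equivalent Step Size

Let $R_k=[r_{k-i+j}]_{0\le i,j<p}$, and let $\mathbf 1$ be the vector of $p$ ones. Let $a(\omega)$ be the column with entries $1,z,\dots,z^{p-1}$. For $\omega\ne0$, define

$$A(\omega)=\eta^{-1}(\epsilon I+R_0)+\sum_{k\ge1}R_kz^k .$$

The constant part of this series is Abel-summed to $\|\bar h\|^2\mathbf 1\mathbf 1^*z/(1-z)$. Adding the adjoint gives

$$A+A^*=Q+s\,aa^*,\qquad Q=\tfrac2\eta\epsilon I+\left(\tfrac2\eta-1\right)R_0\succ0. \tag{13}$$

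Put $b=A^{-1}a$, and let $w$ be the first entry of $\eta^{-1}(\epsilon I+R_0)b$. The *equivalent step size* is

$$\gamma(\omega)=s(\omega)\,a(\omega)^*A(\omega)^{-1}a(\omega). \tag{14}$$

By (13), $\Gamma(\omega)=2\operatorname{Re}\gamma-|\gamma|^2=s\,b^*Qb>0$. Thus $\gamma(\omega)$ is an admissible step for the reference filter.

### B. The Main Result

Let $v_{N,i}\in\mathbb R^m$ be the weight error at tap $i$. Let $e_n=d_n-\sqrt Mx_n^*\hat\alpha_{n-1}$ be the prediction error.

*Theorem 1:* Under the assumptions of Section II-A, put

$$F=F(t;\gamma(\omega),\lambda(\omega)),\qquad V_\infty(\omega)=\frac{m\,S_\zeta\,|\gamma|^2}{s\,\Gamma}.$$

Then, for every $t>0$ and every integer $k\ge0$,

$$\lim_{M\to\infty}E\sum_{i=0}^{M-1-k}v_{N,i}^*v_{N,i+k}=\Big\langle\cos(k\omega)\,\big[V_0F+V_\infty(1-F)\big]\Big\rangle, \tag{15}$$

$$\lim_{M\to\infty}\frac1M\sum_{n=1}^NE\,e_n^2=\Big\langle\frac{|w|^2}{\Gamma}\big[s\,(V_0-V_\infty)(1-F)+2t\,S_\zeta\operatorname{Re}\gamma\big]\Big\rangle. \tag{16}$$

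*Proof:* We reorder indices so that matrices of size $pN$ become $p\times p$ arrays of $N\times N$ blocks. Let $\mathcal X^\circ$ and $\mathcal A^\circ$ be formed from $h_n-\bar h$ instead of $h_n$.

For a fixed lag, products of entries of $h_n$ again have summable cumulants, by the product formula for cumulants [16]. Their sums over $M$ taps thus have cumulants of order $O(M)$. It follows that inner products of regressors at a fixed lag, centered or not, differ from their means by $O(M^{-1/2})$ in every $L^q$. The same holds for $\theta_n=(Ex_n)^*(x_n-Ex_n)$.

*1) Smoothing the mean.* Put $J_\varrho=\sum_{k\ge1}\varrho^kZ^k$. For $0<\varrho<1$, define

$$\mathcal A_\varrho=\mathcal A^\circ+\|\bar h\|^2\,\mathbf 1\mathbf 1^*\otimes(\eta^{-1}I+J_\varrho).$$

We have $I+J_\varrho+J_\varrho^*\succeq0$. By (5) and the concentration just noted, $\mathcal A+\mathcal A^*$ and $\mathcal A_\varrho+\mathcal A_\varrho^*$ both dominate $\frac12Q\otimes I$, outside an event whose probability decays faster than any power of $M$. On that exceptional event, both inverses have norm at most $\eta/\epsilon_M$. So both inverses are tame, and the exceptional event can be ignored.

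Each block of $\mathcal A-\mathcal A_\varrho$ has the form

$$\|\bar h\|^2(J_1-J_\varrho)+D(\eta^{-1}I+J_1)+(\eta^{-1}I+J_1)D',$$

where $D$ and $D'$ are negligible diagonal matrices with entries among the $\theta_n$. Moreover,

$$J_1=Z(I-Z)^{-1},\qquad J_1-J_\varrho=(1-\varrho)Z(I-Z)^{-1}(I-\varrho Z)^{-1}.$$

The singular values of $I-Z$ are $2\sin\frac{(2j-1)\pi}{4N+2}$, and those of $I-\varrho Z$ differ from them by at most $1-\varrho$. Take $1-\varrho=\delta^3$ with $\delta$ small. After a part of rank $O(\delta M)$ is removed, the inverses of these two matrices have norm at most $2/\delta$.

Hence $\mathcal A-\mathcal A_\varrho$ is the sum of a matrix of rank $O(\delta M)$ and a matrix with $\limsup\|\cdot\|_2=O(\delta)$. By the resolvent identity, so is $\mathcal A^{-1}-\mathcal A_\varrho^{-1}$, whose operator norm is bounded. Projecting it onto the range of the low-rank part and onto the complement gives $\limsup\|\cdot\|_2=O(\sqrt\delta)$. Consequently, for every $q$,

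$$\lim_{\varrho\to1}\limsup_M\|\mathcal A^{-1}-\mathcal A_\varrho^{-1}\|_q=0. \tag{17}$$

*2) Toeplitz structure.* Let $\mathcal T$ stack $I,Z,\dots,Z^{p-1}$. Let $A_\varrho$ be $A$ with $z/(1-z)$ replaced by $\varrho z/(1-\varrho z)$. We claim that

$$\begin{gathered}\mathcal X^\circ\approx\mathcal TX,\qquad\mathcal D\approx R_0\otimes I,\qquad K\approx T(s)+L+L^*,\\ \mathcal A_\varrho\approx T(A_\varrho)+\mathcal TL\mathcal T^*.\end{gathered} \tag{18}$$

The second and third relations follow from concentration at fixed lags. In particular, $K$ and $X$ are tame. Each block of $\mathcal X^\circ$ has the law of $X$, so the first difference is tame and of bounded rank.

For the last relation, note that $E\mathcal A_\varrho=T(A_\varrho)+\eta^{-1}(\epsilon_M-\epsilon)I$. Consider the analog of $L$ on the times $2-p,\dots,N$, which is tame. Entry $(n,n')$ of block $(i,j)$ of $\mathcal A_\varrho-E\mathcal A_\varrho$ equals entry $(n-i,n'-j)$ of that matrix whenever $|n-n'|\ge p$. The remaining band is negligible. The submatrix in question differs from $Z^iL(Z^j)^*$ in boundedly many rows and columns. This proves (18).

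*3) Freezing the frequency.* The frozen version of $\mathcal A_\varrho$ is

$$\mathcal A^\omega=A_\varrho(\omega)\otimes I+s\,aa^*\otimes\tilde L .$$

As in (13), $A_\varrho+A_\varrho^*\succeq Q+s\,aa^*$. Since $\tilde K\succeq0$, we get $\mathcal A^\omega+(\mathcal A^\omega)^*\succeq Q\otimes I$.

Proposition 3 therefore provides one polynomial that approximates the inverse of $\mathcal A_\varrho$ and the inverses of all the $\mathcal A^\omega$. By Hölder's inequality, (10) extends to polynomials that also contain blocks of $\mathcal A_\varrho^{-1}$ and their adjoints. Define $b_\varrho$ and $\gamma_\varrho$ from $A_\varrho$ as in Section IV-A. Then $|1-\gamma_\varrho|<1$, and direct multiplication shows that

$$(\mathcal A^\omega)^{-1}(a\otimes I)=b_\varrho\otimes(I+\gamma_\varrho\tilde L)^{-1}. \tag{19}$$

*4) Evaluation.* Put $G=\mathcal T^*\mathcal A^{-1}\mathcal T$. The matrix $\mathcal X-\mathcal X^\circ$ has rank at most one. By Proposition 1, $\Phi$, $\mathcal X^*\mathcal A^{-1}$ and $\mathcal A^{-1}\mathcal X$ are tame. We may thus replace $\mathcal X$ by $\mathcal TX$ in each of them. Also $M\,E\boldsymbol\zeta\boldsymbol\zeta^*\approx\mathcal TT(S_\zeta)\mathcal T^*$.

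The sum in (15) is $v_N^*Bv_N$, where $B$ is the symmetric part of the shift by $k$ taps. Because $X$ is block Toeplitz, $XB\approx T_kX$ with $T_k=T(\cos k\omega)$. By (3), the expectation in (15) equals, up to $o(1)$,

$$V_0\langle\cos k\omega\rangle-\frac{V_0}m\tau\big(T_kK(G+G^*-GKG^*)\big)+\tau\big(T_kKG\,T(S_\zeta)\,G^*\big). \tag{20}$$

Let $U$ be the first block row of $\eta^{-1}((\epsilon I+R_0)\otimes I)\mathcal A^{-1}\mathcal T$. By (4), the normalized sum in (16) equals, up to $o(1)$,

$$\frac{V_0}m\tau(UKU^*)+\tau\big(U\,T(S_\zeta)\,U^*\big). \tag{21}$$

Replace $\mathcal A$ by $\mathcal A_\varrho$, apply step 3, and let $\varrho\to1$ using (17). The frozen traces are uniformly bounded, and $A_\varrho(\omega)\to A(\omega)$ for $\omega\neq0$, so dominated convergence applies. By (19), the outcome is to substitute

$$K\to s\tilde K,\qquad G\to\tilde G/s,\qquad U\to(w/\gamma)\tilde G$$

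and to average over $\omega$.

By (7) and (9), the two traces in (20) become $\cos(k\omega)\,m(1-F)$ and $\cos(k\omega)\,S_\zeta\,m(1-F)/(s\chi)$. This is (15). Expression (21) becomes

$$\frac{|w|^2}{|\gamma|^2\chi}\Big[sV_0(1-F)+S_\zeta\Big(2t\operatorname{Re}\gamma-\frac{m(1-F)}\chi\Big)\Big],$$

which is (16). ∎

Equation (15) identifies the whole spectrum of the weight error. At each frequency it moves from $V_0$ toward $V_\infty(\omega)$, with no transfer of error between frequencies.

Now let $t\to\infty$, and suppose that $S(\omega)$ is nonsingular. Proposition 4 below gives $F\to0$. The steady-state mean-square deviation and the time-averaged mean-square error are then

$$\mathrm{MSD}=\langle V_\infty\rangle,\qquad\mathrm{MSE}=\big\langle2|w|^2S_\zeta\operatorname{Re}\gamma/\Gamma\big\rangle .$$

### C. Convergence Rates

It remains to describe $F$. In this subsection we drop the tildes and use the following notation.

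- $P_c$ is the projection onto channel $c$.
- $B_n=\Phi_n\Phi_n^*$ and $F_{c,n}=\tau(P_cB_n)$, so that $F_n$ is the average of the $F_{c,n}$.
- $\mathcal E_n=E\|\Phi_{n-1}^*x_n\|^2$.

One update gives

$$mM(F_{n-1}-F_n)=\Gamma\mathcal E_n. \tag{22}$$

Since the factors of $\Phi_n$ are stationary contractions, $\mathcal E_n$ is nonincreasing. Hence $\mathcal E_n\le\min\{1,mM/(\Gamma n)\}$.

*Proposition 4:* We have $F(t)\ge1-\Gamma t/m$. There is an absolute constant $C$ such that, for $0<\delta<1$ and $\lambda_{\min}>0$,

$$F(t)\le\delta\quad\text{whenever}\quad t\ge\frac{Cm\log^4(e/\delta)}{\Gamma\lambda_{\min}}.$$

*Proof:* The lower bound follows from (22).

For the upper bound, form $X$ and $L$ on the times $n<j\le n+2M$. Let $Y$ have rows $x_j^*\Phi_{j-1}$. Then

$$(I+\gamma L)Y=X\Phi_n,\qquad\Gamma\|Y\|_2^2=m(F_n-F_{n+2M}).$$

Let $X'$ be $X$ with its first $M$ rows set to zero. It is independent of $\Phi_n$, and $E\,X'^*X'=\sum_c\lambda_cP_c$. For even $q\ge4$, Hölder's inequality and $\|\Phi_n\|\le1$ give

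$$\lambda_cF_{c,n}=\tau(\Phi_n^*P_cX'^*X\Phi_n)\le\|Y\|_2\,\|(I+\gamma L)^*X'P_c\|_q\,F_{c,n}^{1/2-1/q}.$$

Apply Proposition 2 to all channels and to channel $c$ alone. For large $M$, it bounds the middle factor by $Cq^{3/2}\sqrt{\lambda_c}$. Thus

$$\lambda_cF_{c,n}^{1+2/q}\le Cq^3\|Y\|_2^2. \tag{23}$$

Choose $c$ with $F_{c,n}\ge F_n$, take $q=2\lceil\log(e/\delta)\rceil$, and let $M\to\infty$. As long as $F(t)\ge\delta$, we obtain

$$F(t+2)\le F(t)\Big(1-\frac{\Gamma\lambda_{\min}}{Cmq^3}\Big).$$

Iterating this inequality proves the claim. ∎

For linear filters, the time needed to reach any fixed accuracy at frequency $\omega$ is thus of exact order $M/\Gamma(\omega)$. For slow modes we can go further and identify the constant.

*Proposition 5:*

1) If all $\lambda_c$ equal $1/m$, in particular if $m=1$, then for all $t$,
$$\big|F(t)-e^{-\Gamma t/m}\big|\le6/\sqrt{m\chi}.$$

2) For every $\lambda$ and $t\ge1$, with a constant that depends only on $\gamma$ and $m$,
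$$\Big|F(t)-\frac1m\sum_ce^{-2\lambda_ct\operatorname{Re}\gamma}\Big|\le Ct^{-1/4}.$$

*Proof:* Put $x=x_n$, $n'=(n-M)_+$ and $n''=(n-2M)_+$. Form $X$, $L$ and $G$ on the times strictly between $n'$ and $n$. Then $\Phi_{n-1}=\Psi\Phi_{n'}$ with $\Psi=I-X^*GX$. Note that $\Phi_{n'}$ is independent of $x$, and that $\Phi_{n''}$ is independent of $(x,X)$. Direct computation gives $E\|XP_cx\|^2\le\lambda_c^2$ and $E\|Xx\|^2\le\sum_c\lambda_c^2$.

*Part 1.* By (8), $E\|\Psi^*x-x\|^2\le4/(m\chi)$. Since $E\|\Phi_{n'}^*x\|^2=F_{n'}$, we get $|\mathcal E_n-F_{n'}|\le4/\sqrt{m\chi}$. Also $\Gamma\le\min\{1,4/\chi\}$, so $F_{n'}-F_{n-1}\le\Gamma/m\le2/\sqrt{m\chi}$. Inserting these bounds in (22) and solving the linear recursion proves the claim.

*Part 2.* Fix $c$ and put $\vartheta=(1+n/M)^{-1/4}$. We start from the exact relation

$$M(F_{c,n}-F_{c,n-1})=-2\operatorname{Re}\big(\gamma\,E\,x^*B_{n-1}P_cx\big)+|\gamma|^2\lambda_c\mathcal E_n. \tag{24}$$

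For $n''\le j\le n$, write $\Phi_j-\Phi_{n''}=-\gamma\hat X^*Y$. Here $\hat X$ and $Y$ have rows $x_i^*$ and $x_i^*\Phi_{i-1}$ for $n''<i\le j$. We have $\|\hat X\|_4\le C$, $\Gamma\|Y\|^2\le1$ and $\|Y\|_2^2\le2\mathcal E_{n''+1}$. Hölder's inequality gives

$$\|B_j-B_{n''}\|_2\le C\vartheta. \tag{25}$$

Let the subscript $c$ denote objects formed from channel $c$ alone, and the subscript $o$ those formed from the other channels.[^1] Thus $x=x_o+x_c$ and $L=L_o+L_c$. Put $u=\Psi^*x$. The vectors $\Psi^*x_c-x_c$ and $B_{n'}u$ have root-mean-square (rms) norms at most $C\lambda_c$ and $\mathcal E_n^{1/2}$, respectively. Hence

$$E\,x^*B_{n-1}P_cx=E\,u^*B_{n'}x_c+O(\lambda_c\vartheta).$$

The vector $g=G_o^*X_ox_o$ is independent of channel $c$. It has bounded rms norm, because $\|G_o\|\le2/\chi$ as in (8). The resolvent identity gives

$$u=(x_o-X_o^*g)+(x_c-X_c^*g)-X^*G^*(X_cx_c-L_c^*g). \tag{26}$$

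The law of the input is invariant under $\xi_j\mapsto e^{\mathrm ij\phi}\xi_j$, and under a constant phase in each channel. So $E\,B_{n''}$ and $E\,L_cL_c^*$ are diagonal, and the entries of the latter are at most $\lambda_c^2$. We now pair each term of (26) with $B_{n'}x_c$.

- The first term contributes zero, since $x_c$ is centered and independent of that term and $B_{n'}$ jointly.
- The third has rms norm $O(\lambda_c)$ by (8), so it contributes $O(\lambda_c^{3/2})$.
- The second has rms norm $O(\sqrt{\lambda_c})$. By (25) and the independence of $x_c$ from $B_{n'}-B_{n''}$, replacing $B_{n'}$ with $B_{n''}$ costs $O(\lambda_c\vartheta)$. By independence, $B_{n''}$ may then be replaced by its diagonal mean. The term in $g$ vanishes, because the rows of $X_c$ belong to times other than $n$. What remains is $\lambda_cF_{c,n''}$.

Using (25) once more, we reduce (24) to

$$M(F_{c,n}-F_{c,n-1})=-2\lambda_c\operatorname{Re}\gamma\;F_{c,n-1}+O(\lambda_c^{3/2}+\lambda_c\vartheta).$$

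Solving this recursion gives

$$\limsup_M\big|F_{c,N}-e^{-2\lambda_ct\operatorname{Re}\gamma}\big|\le C\big(\sqrt{\lambda_c}+t^{-1/4}\big).$$

This suffices if $\lambda_c\le t^{-1/2}$. Otherwise, (23) with $q=4$ and $\|Y\|_2^2\le C/t$ gives $F_{c,N}\le Ct^{-1/3}$ for large $M$. The exponential obeys the same bound. Averaging over $c$ completes the proof. ∎

[^1]: In particular, $G_o=(\gamma^{-1}I+L_o)^{-1}$ and $x_c=P_cx$.

Part 1 applies to the spectral valleys of a linear filter even at full step size, since $\chi=r_0/s(\omega)$ when $p=\eta=1$ and $\epsilon=0$.

Part 2 describes ill-conditioned dictionaries, for which some $\lambda_c$ are small. On the time scale $1/\lambda_c$, such a mode decays at the rate $2\lambda_c(\omega)\operatorname{Re}\gamma(\omega)$. This is less than $4\lambda_c(\omega)$ for every $p$, $\eta$ and $\epsilon$. No fixed order can therefore compensate for a large eigenvalue spread within the dictionary. By contrast, least squares on noise-free data needs only $mM$ linearly independent regressors.

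### D. The Projection Order and the Schur Algorithm

We now take $\eta=1$ and $\epsilon=0$, and indicate the order by a subscript. The Schur functions of the sequence $r_k$ are [19]

$$f_1(z)=\frac{\sum_{l\ge0}r_{l+1}z^l}{\sum_{l\ge0}r_lz^l},\qquad f_{p+1}=\frac{f_p-k_p}{z(1-k_pf_p)},\qquad k_p=f_p(0).$$

They satisfy $|f_p|\le1$ in the unit disk, and $|k_p|<1$. Let $c=(1,c_1,\dots,c_{p-1})^*$ be the prediction error filter, defined by $R_0c=(\sigma_p^2,0,\dots,0)^*$. At order one, the result below is related to the analysis of stationary Kaczmarz sequences by Kwapień and Mycielski [20].

*Proposition 6:* For every $p$,

$$\Gamma_p(\omega)=1-|f_p(z)|^2,\qquad V_\infty(\omega)=\frac{mS_\zeta(\omega)}{\sigma_p^2}\Big|\sum_jc_jz^j\Big|^2, \tag{27}$$

$$\exp\langle\log\Gamma_p\rangle=\sigma_p^{-2}\exp\langle\log s\rangle. \tag{28}$$

*Proof:* Put $\psi_l=\sum_jc_jr_{l+j}$. Then $\psi_0=\sigma_p^2$ and $\psi_{-1}=\dots=\psi_{1-p}=0$. Define

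$$D_p=\sum_{l\ge0}\psi_lz^l,\qquad N_p=\sum_{l\ge0}\psi_{-p-l}z^l .$$

The Levinson recursion replaces $c_j$ with $c_j-kc_{p-j}$, where $k=\psi_{-p}/\psi_0$. It therefore replaces $\psi_l$ with $\psi_l-k\psi_{-p-l}$. Thus $D_{p+1}=D_p-kN_p$ and $zN_{p+1}=N_p-kD_p$. By induction, $f_p=N_p/D_p$ and $k=k_p$.

Row $i$ of $Ac$ is $\sum_{l\ge0}\psi_{l-i}z^l=z^iD_p$. Hence $b=c/D_p$. On the unit circle without $z=1$, Abel summation gives

$$s\,a^*c=\sum_l\psi_lz^l=D_p+z^{-p}\overline{N_p}.$$

It follows that $\gamma_p=1+z^{-p}\overline{N_p}/D_p$, which proves the first formula in (27).

Since $Q=R_0$, we also have $\Gamma_p=s\sigma_p^2/|D_p|^2$. Together with $\gamma_p=s\,a^*c/D_p$, this proves the second formula.

Finally, $D_1$ has positive real part in the disk, and $D_{p+1}=D_p(1-k_pf_p)$. So $D_p$ is an outer function and $\langle\log|D_p|\rangle=\log\sigma_p^2$. This gives (28), which is Szegő's sum rule [19]. ∎

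The geometric mean of $\Gamma_p/\Gamma_1$ over frequency is therefore exactly the prediction gain $r_0/\sigma_p^2$. The price is shown in (27): the noise passes through the prediction error filter.

By Szegő's theorem, the right-hand side of (28) tends to one as $p\to\infty$. Hence $\langle|1-\gamma_p|^2\rangle\to0$. High orders bring the filter to the performance of unit-step NLMS on temporally white data.

## V. Examples

We illustrate the theory with three cases that can be worked out analytically.

### A. White Input

Let $m=1$, $\bar h=0$, $\epsilon=0$, and let $s$ be constant. Solving the triangular system $Ab=a$ gives $\gamma=1-(1-\eta)^p$, the effective step found in the model of [7]. Independence theory predicts the noise-free learning curve $e^{-\Gamma t}$. This prediction remains wrong however long the filter is.

*Proposition 7:* For $m=1$ and every admissible $\gamma$, as $t\to0$,

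$$F(t)=e^{-\Gamma t}-\tfrac16\Gamma^3t^3+O(t^4).$$

*Proof:* We drop the tildes, and all traces denote their limits in $M$. By (9) and $G=\gamma I-\gamma^2L(I+\gamma L)^{-1}$,

$$F(t)=1-\Gamma t+\Gamma^2\|L(I+\gamma L)^{-1}\|_2^2. \tag{29}$$

In (11), the lags $y_j-y_j'$ have modulus at most $t$ and sum to zero along each cycle of $\sigma$. Take as coordinates $n_1$, all lags but one in each cycle, and one position $y_j$ in each cycle. This change of variables is unimodular. Each position ranges over an interval of length $1-O(t)$. A permutation with $o$ cycles thus has volume $O(t^{1+\ell-o})$.

Since $o\le\ell/2$, words of length at least five are $O(t^4)$, and $\|L^5\|_2=O(t^3)$. Expand $L(I+\gamma L)^{-1}$ up to $L^4$, and bound the remainder by (8). Up to $O(t^4)$, the squared norm in (29) is

$$\tau(LL^*)-2\operatorname{Re}\gamma\;\tau(L^2L^*)+|\gamma|^2\tau(L^2L^{*2})+2\operatorname{Re}(\gamma^2)\,\tau(L^3L^*).$$

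We evaluate these four traces.

- The first is $t^2/2$, because each entry of $L$ below the diagonal has variance $1/M$.
- In the second, each of the two 3-cycles has volume $t^3/6+O(t^4)$.
- In the third, two double transpositions match each $L$ with an $L^*$. Each has volume $t^3/6+O(t^4)$.
- A transposition of two equal letters violates the sign constraints, and 4-cycles are $O(t^4)$. So there is no other term of order $t^3$ in the third trace, and none in the fourth.

The squared norm is thus $t^2/2-\Gamma t^3/3+O(t^4)$, and the claim follows from (29). ∎

### B. Gaussian Kernels

The Gaussian and Laplacian kernels used in [1] are positive, so $\bar h\ne0$. A constant component in the regressor is known to create a notch at zero frequency [21]. Theorem 1 shows what this costs.

*Proposition 8:* Suppose that $\bar h\ne0$. For every $p$, $\eta$ and $\epsilon$, there is $c>0$ such that the noise-free learning curve satisfies $\langle F\rangle\ge ct^{-1/2}$ for $t\ge1$.

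If instead $\bar h=0$ and $S(\omega)$ is everywhere nonsingular, then $\langle F\rangle\le Ce^{-ct^{1/4}}$ for some $c,C>0$.

*Proof:* Write $A=A'+\|\bar h\|^2\mathbf 1\mathbf 1^*z/(1-z)$ with $A'$ bounded. By (13), $A^{-1}$ is bounded too. If $\bar h\neq0$, the identity $A^{-1}A\mathbf 1=\mathbf 1$ gives $A^{-1}\mathbf 1=O(|\omega|)$. Since $a-\mathbf 1=O(|\omega|)$, we obtain $b=O(|\omega|)$ and $\Gamma=O(\omega^2)$. By Proposition 4, $F\ge1/2$ on an interval of length proportional to $t^{-1/2}$.

In the second case, $\Gamma\lambda_{\min}$ is continuous and positive on the whole circle. The upper bound of Proposition 4 then applies uniformly. ∎

Kernel outputs should therefore be centered before they enter a long delay line. Raising the projection order is no substitute.

### C. An Input for Which a Higher Order Is Slower

Take $m=1$, $\eta=1$, $\epsilon=0$ and no noise. For $0<\theta<1$, put $\beta=1-\theta^2$ and

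$$f_1(z)=\theta\,\frac{z+\theta}{1+\theta z},\qquad s=\frac{1-|f_1|^2}{|1-zf_1|^2}.$$

The centered Gaussian input with spectrum $s$ satisfies A1 and has first Schur function $f_1$. By Proposition 6,

$$\Gamma_1=\beta,\qquad\Gamma_2=\beta\,\frac{1-\theta^4}{|1-\theta^2f_1|^2}.$$

Thus $\Gamma_2\le2\beta^2$ wherever $\operatorname{Re}f_1\le0$. For uniform $\omega$, the point $f_1/\theta$ has the Poisson density on the circle with parameter $\theta$, which is at least $\beta/4$. These frequencies therefore make up a fraction at least $\beta/8$ of the circle.

By Proposition 4, order two has $\langle F\rangle\ge\beta/16$ until $t=1/(4\beta^2)$. Order one reaches $\beta/32$ by $t=C\beta^{-1}\log^4(32e/\beta)$. As $\theta\to1$, affine projection takes arbitrarily many times longer than NLMS to reach this accuracy. The gain (28) holds on average over frequencies, but the slowest frequencies can lose.

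## VI. Conclusion

We have determined the long-memory learning curve of the KAP algorithm, and with it those of linear NLMS and affine projection, without an independence assumption on the regressors. The equivalent step size (14) gives the steady-state errors in closed form and the rates of the slow modes. It also makes precise the tradeoff observed in [1]: the projection order removes temporal correlation through the Schur algorithm, but it does not remove the eigenvalue spread of the dictionary.

The result has limits. The dictionary and the order are fixed, and the memory tends to infinity before the normalized time does, so the case $M=1$ of [1] is not covered. We have no closed form for the universal function $F$ at all times, and we have not proved that $\log^4$ in Proposition 4 can be replaced by $\log$. Orders that grow with the memory and dictionaries that change during adaptation are natural subjects for further work.
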